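\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\SK}{\mathbb{K}}
\newcommand{\md}{\mathrm{md}}
\newcommand{\lit}{\mathrm{lit}}
\newcommand{\PSP}{\textsc{PSpace}}
\renewcommand{\phi}{\varphi}

\begin{document}
\title{Weakly Aggregative Modal Logic:\\ The Exact Cost of Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Exact Cost of Interpolation}
\institute{}
\maketitle

\begin{abstract}
The weakly aggregative modal logics form a chain $\SK_1\supset\SK_2\supset\cdots$ in which only $\SK_1$ has Craig Interpolation. We ask how far one must move along the chain to find interpolants. We show that every implication provable in $\SK_m$ has an interpolant in $\SK_n$ if and only if $m\geq 2n-1$. In that case there are Lyndon interpolants of at most exponential length, and there are also uniform ones. For fixed $n\geq2$ and $n\leq m\leq 2n-2$, the shortest interpolants, when they exist, are doubly exponential in the worst case, and their existence is \PSP-complete for formulas written as strings. We also find the exact threshold for $k$ formulas that overlap only in one common vocabulary. As $k$ grows, it stabilizes at $n+\lfloor n^2/4\rfloor$.
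\end{abstract}

\section{Introduction}

A department consists of students and professors, and each of its committees has one or two members. Ann sorts the professors into junior and senior ones, while Bob sorts them into logicians and historians. They report as follows.
\begin{itemize}
\item Ann: every committee has a student or a junior professor, and some committee has no junior professor.
\item Bob: every committee has a logician, and every committee has a historian.
\end{itemize}
They cannot both be right, since Ann's special committee would need a student and two professors. Suppose they try to locate their disagreement using only the word they share, ``professor'', in statements of the form ``every committee has a member who\dots''. They will fail. Each report is compatible with there being committees, all of which have a professor and some of which have no student, and this settles every such statement.

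Their conflict is fragile, however: it disappears once committees of three are allowed. We will see that it has to. Any conflict that survives committees of three can be explained, for committees of two, in the shared vocabulary.

Write $\Box\phi$ for ``every committee has a member satisfying $\phi$''. If committees have at most $n$ members, then $\Box$ obeys
\[
\mathtt{K}_n:\quad \Box p_0\wedge\dots\wedge\Box p_n\to\Box\bigvee_{0\leq i<j\leq n}(p_i\wedge p_j).
\]
This is the characteristic axiom of the \emph{weakly aggregative modal logic} $\SK_n$ of Schotch and Jennings \cite{SJ}. The logic $\SK_1$ is the normal logic $\SK$, and the logics become weaker as $n$ grows. Apostoli and Brown \cite{AB} proved completeness, Allen \cite{Allen} determined the complexity, and Ding and Liu \cite{DL} obtained a Goldblatt--Thomason theorem.

Interpolation holds at the top of this chain and also underneath it: $\SK$ and the monotonic logics $\mathsf{M}$ and $\mathsf{MN}$ even have uniform Lyndon interpolation (see \cite{AIJ}, and \cite{SV} for uniform interpolation in $\mathsf M$). Yet Liu, Wang and Ding \cite{LWD} showed that no $\SK_n$ with $n\geq2$ has Craig Interpolation. Each of their counterexamples is provable in $\SK_n$ but not in $\SK_{n+1}$. This suggests three questions.
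\begin{itemize}
\item For which $m$ does every implication of $\SK_m$ have an interpolant in $\SK_n$?
\item What happens to interpolants when $m$ is just too small?
\item Does the cost keep growing when more than two formulas are in conflict?
\end{itemize}
The answer to the first question is $m\geq 2n-1$. The case $m=n$ contains both interpolation for $\SK$ and the negative theorem of \cite{LWD}. For the second, we show that for fixed $n\geq2$ the length of interpolants jumps from at most exponential at $m=2n-1$ to doubly exponential at $m=2n-2$, although their existence can still be decided in polynomial space. For the third, we compute the threshold for $k$ formulas that overlap only in a common vocabulary. It is $n+h(n-h)$, where $h=\min(k-1,\lfloor n/2\rfloor)$.

The closest earlier positive results that we know of are in Liu's thesis \cite{Liu}, which finds an extension of $\SK_2$ with interpolation. Its abstract also announces a weak amalgamation property for the neighborhood frames of $\SK_n$, and says that this property has no direct application. We have not been able to compare it with our Section~\ref{sec.many}. For other logics without interpolation, the existence of interpolants is often harder to decide than validity. For example, it is co\textsc{NExpTime}-complete for the normal logics $\mathsf{Alt}_n$ of branching at most $n$, where $n\geq3$; see the survey \cite{KWZ}. The size of interpolants is studied for normal logics in \cite{CKW}, and for description and hybrid logics without interpolation in \cite{JKW,JKW2}.

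Section~\ref{sec.pre} fixes the basic notions. Sections~\ref{sec.thr}, \ref{sec.below} and \ref{sec.many} answer the three questions in turn, and Section~\ref{sec.con} lists what remains open.

\section{Preliminaries}\label{sec.pre}

\subsection{Weakly Aggregative Modal Logic}

Formulas are in negation normal form:
\[
\phi::=p\mid\neg p\mid\top\mid\bot\mid\phi\wedge\phi\mid\phi\vee\phi\mid\Box\phi\mid\Diamond\phi .
\]
Negation of compound formulas is defined by duality, and $\to$, $\leftrightarrow$ are abbreviations. The \emph{length} $|\phi|$ is the number of nodes in the syntax tree, where a literal is one leaf. We write $\lit(\phi)$ for the set of literals at the leaves and $\md(\phi)$ for the modal depth. For a finite set of formulas, the length is the sum of the lengths and the depth is their maximal depth ($0$ for the empty set). A \emph{$\sigma$-formula} uses only letters from the set $\sigma$.

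For $n\geq1$, the logic $\SK_n$ is generated from the tautologies and $\mathtt K_n$ by modus ponens, substitution, necessitation, and the rule from $\phi\to\psi$ to $\Box\phi\to\Box\psi$.

\begin{definition}[$n$-model]
An \emph{$n$-model} is a triple $(W,E,V)$ where $W$ is a non-empty set of points, $V$ is a valuation, and each $E(w)$ is a set of non-empty subsets of $W$ with at most $n$ elements, called the \emph{edges of $w$}. The modal clauses are:
\[
\begin{array}{lcl}
w\models\Box\phi&\text{ iff }&\text{every edge of $w$ has a point satisfying $\phi$;}\\
w\models\Diamond\phi&\text{ iff }&\text{some edge of $w$ consists of points satisfying $\phi$.}
\end{array}
\]
\end{definition}

This is the usual semantics with an $(n+1)$-ary relation, where each successor tuple is replaced by the set of its entries. An $n$-model is an $m$-model for every $m\geq n$. We write $\models_n$ for local consequence over $n$-models, and \emph{$n$-satisfiable} means true at some point of some $n$-model. We use the completeness theorem of \cite{AB} without further mention: $\SK_n\vdash\phi$ iff $\phi$ is true at every point of every $n$-model. We also take disjoint unions of models tacitly. Adding a new point with edges among old points changes nothing about the old points.

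\begin{definition}[Interpolant]
An \emph{$(a,b)$-interpolant} of $\phi\to\psi$ is a formula $\theta$ in the letters common to $\phi$ and $\psi$ such that $\SK_a\vdash\phi\to\theta$ and $\SK_b\vdash\theta\to\psi$. It is \emph{Lyndon} if $\lit(\theta)\subseteq\lit(\phi)\cap\lit(\psi)$. An \emph{$n$-interpolant} is an $(n,n)$-interpolant.
\end{definition}

\subsection{Bisimulations and Covers}

\begin{definition}[Bisimulation \cite{LWD}]
A relation $Z$ is a \emph{$\sigma$-bisimulation} if $wZw'$ implies the following.
\begin{itemize}
\item The points $w$ and $w'$ agree on the letters in $\sigma$.
\item For each $e\in E(w)$ there is $e'\in E(w')$ with $\forall v'\in e'\,\exists v\in e\; vZv'$.
\item For each $e'\in E(w')$ there is $e\in E(w)$ with $\forall v\in e\,\exists v'\in e'\; vZv'$.
\end{itemize}
\end{definition}

By \cite{LWD}, $\sigma$-bisimilarity is an equivalence relation that preserves $\sigma$-formulas. The \emph{trace} $[e]$ of an edge $e$ is the set of $\sigma$-bisimilarity classes of its points. A \emph{minimal trace of $w$} is a $\subseteq$-minimal member of $\{[e]\mid e\in E(w)\}$.

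\begin{lemma}\label{lem.trace}
Two points are $\sigma$-bisimilar iff they agree on $\sigma$ and have the same minimal traces.
\end{lemma}
\begin{proof}
Bisimilarity is the largest bisimulation. So two points that agree on $\sigma$ are bisimilar iff every trace of either includes a trace of the other. Traces are finite, so every trace includes a minimal one, and the claim follows. \qed
\end{proof}

A finite set of formulas is \emph{reduced} if it has the form $\Lambda\cup\Box A\cup\Diamond B$, where $\Lambda$ is a set of literals, $\Box A=\{\Box\alpha\mid\alpha\in A\}$ and $\Diamond B=\{\Diamond\beta\mid\beta\in B\}$. A \emph{clash} is a pair $p,\neg p$. The \emph{reductions} of a finite set $\Gamma$ are the reduced sets obtained from it by repeatedly deleting $\top$, replacing a conjunction by both conjuncts, and replacing a disjunction by one disjunct. A point satisfies $\Gamma$ iff it satisfies some reduction of $\Gamma$.

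A \emph{cover} of $A$ is a non-empty list of subsets of $A$ with union $A$. Empty sets and repetitions are allowed. The next lemma is the semantic form of the $n$-forcing of \cite{SJ,AB}.

\begin{lemma}\label{lem.cover}
A reduced set $\Lambda\cup\Box A\cup\Diamond B$ is $n$-satisfiable iff $\Lambda$ has no clash and, for each $\beta\in B$, there is a cover $S_1,\dots,S_r$ of $A$ with $r\leq n$ such that every $S_i\cup\{\beta\}$ is $n$-satisfiable.
\end{lemma}
\begin{proof}
Given an edge $\{u_1,\dots,u_r\}$ witnessing $\Diamond\beta$, let $S_i$ consist of the formulas of $A$ true at $u_i$. Conversely, take a new point satisfying $\Lambda$. For each $\beta$, give it an edge $\{u_1,\dots,u_r\}$ with $u_i\models S_i\cup\{\beta\}$. \qed
\end{proof}

\section{The Interpolation Threshold}\label{sec.thr}

In this section we answer the first question. We allow the two halves of the interpolation to take place in different logics.

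\begin{theorem}\label{thm.main}
Let $a,b,m\geq1$. Every implication provable in $\SK_m$ has an $(a,b)$-interpolant if and only if
\[
m\geq a+b-1 .
\]
In that case, every such implication $\phi\to\psi$ has a Lyndon $(a,b)$-interpolant of depth at most $\min(\md(\phi),\md(\psi))$ and length at most $4^{|\phi|+|\psi|}$.
\end{theorem}

The next example proves that the bound is necessary. It generalizes the counterexample for $\SK_2$ in \cite{LWD}. As in that paper, we count points by means of \emph{labels}: a family of labels consists of satisfiable, pairwise incompatible conjunctions of literals, over fresh letters reserved for that family.

\begin{example}\label{ex.main}
Take two families of labels $\kappa_1,\dots,\kappa_{a-1}$ and $\rho_1,\dots,\rho_b$, and put
\[
\lambda_a=\Diamond(\neg p\vee q)\wedge\bigwedge_{i=1}^{a-1}\Box\big((p\wedge\neg q)\vee(\neg p\wedge\kappa_i)\big),
\qquad
\eta_b=\bigwedge_{j=1}^{b}\Box(p\wedge\rho_j).
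\]
An edge witnessing the diamond of $\lambda_a$ has no point satisfying $p\wedge\neg q$. So it has at least $a-1$ points satisfying $\neg p$. Under $\eta_b$ it also has at least $b$ points satisfying $p$. Hence $\SK_m\vdash\lambda_a\to\neg\eta_b$ whenever $m\leq a+b-2$.

Let $w$ have the two edges $\{u'\}$ and $\{u,z_1,\dots,z_{a-1}\}$, and let $v$ have the single edge $\{v_1,\dots,v_b\}$, where
\[
u'\models p\wedge\neg q,\qquad u\models p\wedge q,\qquad z_i\models\neg p\wedge\kappa_i,\qquad v_j\models p\wedge\rho_j .
\]
All letters are false at $w$ and $v$, and the other points have no edges. Then $w\models\lambda_a$ in an $a$-model and $v\models\eta_b$ in a $b$-model. The only common letter is $p$. For $\sigma=\{p\}$, both $w$ and $v$ have just one minimal trace, namely the singleton of the class of $u$. So they are $\{p\}$-bisimilar. An $(a,b)$-interpolant of $\lambda_a\to\neg\eta_b$ would be true at $w$ and false at $v$, so there is none.
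\end{example}

For sufficiency we use an induction on split sets of formulas, in the manner of Maehara. The point of the modal step is that an edge of size $a$ and an edge of size $b$ can be glued along one point.

\begin{lemma}\label{lem.glue}
Let $m\geq a+b-1$, and let $\Gamma,\Delta$ be finite sets whose union is not $m$-satisfiable. Then there is a formula $\theta$ such that:
\begin{enumerate}
\item $\Gamma\models_a\theta$ and $\Delta\models_b\neg\theta$;
\item every literal of $\theta$ occurs in $\Gamma$, and its complement occurs in $\Delta$;
\item $\md(\theta)\leq\min(\md(\Gamma),\md(\Delta))$;
\item $|\theta|\leq4^N$, where $N$ is the sum of the lengths of $\Gamma$ and $\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $N$, for all $a,b$ at once. The statement is symmetric under exchanging $(\Gamma,a,\theta)$ with $(\Delta,b,\neg\theta)$. If $\Gamma$ is not $a$-satisfiable, take $\bot$. If $\Delta$ is not $b$-satisfiable, take $\top$. From now on each of $\Gamma$ and $\Delta$ is therefore $m$-satisfiable.

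Suppose that one of the sets, say $\Gamma$, is not reduced. If it contains $\top$ or a conjunction, delete the former or split the latter, and apply the induction hypothesis. If it contains a disjunction, apply the hypothesis once for each disjunct and take the disjunction of the two results.

Now let $\Gamma=\Lambda\cup\Box A\cup\Diamond B$ and $\Delta=\Lambda'\cup\Box A'\cup\Diamond B'$. If a literal in $\Lambda$ has its complement in $\Lambda'$, take that literal. Otherwise, by Lemma~\ref{lem.cover} and symmetry, we may fix $\beta\in B$ such that
\begin{quote}
$(*)$\quad every cover of $A\cup A'$ by at most $m$ sets has a member $R$ for which $R\cup\{\beta\}$ is not $m$-satisfiable.
\end{quote}
Here $A'\neq\emptyset$, because $\Gamma$ is $m$-satisfiable.

Call $S\subseteq A$ \emph{good} if it belongs to a cover $S_1,\dots,S_a$ of $A$ such that every $S_i\cup\{\beta\}$ is $a$-satisfiable. Say that $T\subseteq A'$ \emph{opposes} $S$ if $S\cup\{\beta\}\cup T$ is not $m$-satisfiable. In that case the induction hypothesis gives a formula $\theta_{S,T}$ for the pair $(S\cup\{\beta\},T)$. Put
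\[
\theta=\Diamond\bigvee_{S\text{ good}}\ \bigwedge_{T\text{ opposes }S}\theta_{S,T}.
\]

Suppose that $\Gamma$ holds at a point of an $a$-model. List an edge witnessing $\Diamond\beta$ as $u_1,\dots,u_a$, with repetitions if necessary. Let $S_i$ be the set of formulas of $A$ true at $u_i$. Each $S_i$ is good, and $u_i$ satisfies every $\theta_{S_i,T}$. Thus $\Gamma\models_a\theta$.

Suppose next that $\Delta$ and $\theta$ both hold at a point of a $b$-model. List an edge witnessing $\theta$ as $v_1,\dots,v_b$, and let $T_j$ be the set of formulas of $A'$ true at $v_j$. These sets cover $A'$. Each $v_j$ satisfies the disjunct of some good set $S^j$. The set $T_j$ does not oppose $S^j$, since otherwise $v_j$ would satisfy both $\theta_{S^j,T_j}$ and its negation. So $S^j\cup\{\beta\}\cup T_j$ is $m$-satisfiable for every $j$. Choose a cover $S^1,S_2,\dots,S_a$ of $A$ showing that $S^1$ is good. Then
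\[
S^1\cup T_1,\quad S_2,\dots,S_a,\quad T_2,\dots,T_b
\]
is a cover of $A\cup A'$ by $a+b-1\leq m$ sets, each $m$-satisfiable together with $\beta$. This contradicts $(*)$, so $\Delta\models_b\neg\theta$.

Condition 2 is inherited from the formulas $\theta_{S,T}$. So is condition 3, since both $\Gamma$ and $\Delta$ have positive depth. For condition 4, let $k$ be the number of elements of $A$ plus the number of elements of $A'$. There are at most $2^k$ pairs $(S,T)$, and each pair $(S\cup\{\beta\},T)$ has total length at most $N-k-1$. Hence $|\theta|\leq2^k(4^{N-k-1}+1)\leq4^N$. \qed
\end{proof}

Theorem~\ref{thm.main} follows from Example~\ref{ex.main} and from Lemma~\ref{lem.glue} with $\Gamma=\{\phi\}$ and $\Delta=\{\neg\psi\}$. By a standard argument, the depth bound also gives an interpolant that depends on neither $\psi$ nor $b$.

\begin{corollary}[Uniform Lyndon interpolants]\label{cor.unif}
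Let $a\geq1$ and $L\subseteq\lit(\phi)$. There is a formula $\theta$ with $\lit(\theta)\subseteq L$ and $\SK_a\vdash\phi\to\theta$ such that, for every $b\geq1$ and every $\psi$ with $\lit(\phi)\cap\lit(\psi)\subseteq L$,
\[
\SK_{a+b-1}\vdash\phi\to\psi\quad\text{implies}\quad\SK_b\vdash\theta\to\psi .
\]
\end{corollary}
\begin{proof}
Up to replacement of propositional equivalents, which is sound in every $\SK_b$, there are finitely many formulas of depth at most $\md(\phi)$ with literals in $L$. Let $\theta$ be the conjunction of those representatives that follow from $\phi$ in $\SK_a$. The interpolant given by Theorem~\ref{thm.main} is equivalent to one of the conjuncts. \qed
\end{proof}

\section{Below the Threshold}\label{sec.below}

Throughout this section $n$ is fixed, and the constants in $O(\cdot)$ may depend on it. The lower bounds concern implications provable in $\SK_{2n-2}$. They therefore apply to every $\SK_m$ with $n\leq m\leq2n-2$.

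\begin{definition}[Realizability]
Given $\sigma$, a finite list $\Gamma_1,\dots,\Gamma_k$ of finite sets of formulas is \emph{realizable} if some $n$-model has pairwise $\sigma$-bisimilar points $w_1,\dots,w_k$ with $w_i\models\Gamma_i$.
\end{definition}

Such lists play the role of the mosaics used for interpolant existence in other logics \cite{JKW,KWZ}.

\subsection{The Size of Interpolants}

\begin{theorem}\label{thm.size}
Fix $n\geq2$.
\begin{enumerate}
\item If an implication of length $N$ has an $n$-interpolant, then it has one of length $2^{2^{O(N)}}$.
\item For each $d\geq1$ there is an implication of length $O(d)$, provable in $\SK_{2n-2}$, that has $n$-interpolants, all of which have at least $2^{2^d}$ distinct subformulas.
\end{enumerate}
\end{theorem}

For the upper bound we separate all unrealizable lists at once. This idea is due to Jung, Ko{\l}odziejski and Wolter \cite{JKW}, who use it for description logics. Here we combine it with minimal traces.

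\begin{lemma}\label{lem.color}
Fix $n\geq1$. Let $\sigma$ be a set of letters, and let $\Sigma$ be a set of at most $N$ formulas that is closed under subformulas. There are $\sigma$-formulas $\theta_\Gamma$, for $\Gamma\subseteq\Sigma$, of length $2^{2^{O(N)}}$ such that:
\begin{itemize}
\item[(a)] $\Gamma\models_n\theta_\Gamma$;
\item[(b)] for each point $w$ of an $n$-model, the list of all $\Gamma$ with $w\models\theta_\Gamma$ is realizable.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\Sigma_d$ consist of the members of $\Sigma$ of depth less than $d$, so that $\Sigma_0=\emptyset$ and $\Sigma_N=\Sigma$. By induction on $d$ we construct formulas $\theta^d_\Gamma$, for $\Gamma\subseteq\Sigma_d$, satisfying (a) and (b). Start with $\theta^0_\emptyset=\top$.

Suppose that stage $d$ is complete. The \emph{color} of a point $w$ of an $n$-model is $\{\Gamma\subseteq\Sigma_d\mid w\models\theta^d_\Gamma\}$. We consider only colors that occur in $n$-models. Each color $c$ is defined by a Boolean combination $\chi_c$ of the formulas $\theta^d_\Gamma$. By (b) we can choose points $x_{c,\Gamma}\models\Gamma$, for $\Gamma\in c$, that all lie in one $\sigma$-bisimilarity class $\hat c$. Note that $\emptyset\in c$ by (a).

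A \emph{palette} is a non-empty set of at most $n$ colors. The palette of an edge is the set of colors of its points. For a palette $C$ put
\[
\chi_C=\bigvee_{c\in C}\chi_c,\qquad
\mu_C=\Diamond\chi_C\wedge\bigwedge_{\emptyset\neq D\subsetneq C}\neg\Diamond\chi_D .
\]
At a point $w$ of an $n$-model, $\Diamond\chi_C$ says that $C$ includes the palette of some edge of $w$. The formula $\mu_C$ says that $C$ is a minimal member of the set of palettes of edges of $w$. We then call $C$ a \emph{minimal palette of $w$}.

Say that $C$ \emph{carries} a list $R_1,\dots,R_n$ if we can write $C=\{c_1,\dots,c_n\}$, with repetitions allowed, so that $R_i\in c_i$ for all $i$. Let $\Gamma=\Lambda\cup\Box A\cup\Diamond B\subseteq\Sigma_{d+1}$ be reduced. Let $P$ be the set of palettes that carry some cover $S_1,\dots,S_n$ of $A$. For $\beta\in B$, let $P_\beta$ be the set of palettes that carry $S_1\cup\{\beta\},\dots,S_n\cup\{\beta\}$ for some cover $S_1,\dots,S_n$ of $A$. If $\Lambda$ has a clash, put $\theta^{d+1}_\Gamma=\bot$. Otherwise let $\Lambda_\sigma$ be the set of $\sigma$-literals in $\Lambda$, and put
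\[
\theta^{d+1}_\Gamma=\bigwedge\Lambda_\sigma\ \wedge\bigwedge_{C\notin P}\neg\mu_C\ \wedge\bigwedge_{\beta\in B}\ \bigvee_{C\in P_\beta}\Diamond\chi_C .
\]
For a set that is not reduced, take the disjunction over its reductions. It suffices to verify (a) and (b) for reduced sets.

If $w\models\Gamma$, then by (a) at stage $d$ the palette of every edge of $w$ is in $P$. Likewise, the palette of an edge witnessing $\Diamond\beta$ is in $P_\beta$. This proves (a).

For (b), fix $w$. For each reduced $\Gamma$ with $w\models\theta^{d+1}_\Gamma$, create a point $w_\Gamma$ that satisfies $\Lambda$ and agrees with $w$ on $\sigma$. Give it the following edges.
\begin{itemize}
\item Each minimal palette $C$ of $w$ lies in $P$. Choose $c_i$ and $S_i$ witnessing this, and add the edge $\{x_{c_i,S_i}\mid 1\leq i\leq n\}$.
\item For each $\beta\in B$ there is $C\in P_\beta$ with $w\models\Diamond\chi_C$. Choose $c_i$ and $S_i$ witnessing $C\in P_\beta$, and add the edge $\{x_{c_i,S_i\cup\{\beta\}}\mid 1\leq i\leq n\}$.
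\end{itemize}
Then $w_\Gamma\models\Gamma$. An edge built from $C$ has trace $\hat C=\{\hat c\mid c\in C\}$, and every palette used includes a minimal palette of $w$. So the minimal traces of $w_\Gamma$ are the minimal members of $\{\hat C\mid C\text{ is a minimal palette of }w\}$. These do not depend on $\Gamma$, and Lemma~\ref{lem.trace} gives (b).

There are at most $2^{2^N}$ colors and at most $2^{n2^N}$ palettes. Each of the $N$ stages thus multiplies the bound on the length by $2^{O(2^N)}$. \qed
\end{proof}

\begin{corollary}\label{cor.crit}
The list $\{\phi_1\},\dots,\{\phi_k\}$ is not realizable iff there are $\sigma$-formulas $\theta_i$ with $\phi_i\models_n\theta_i$ whose conjunction is not $n$-satisfiable. In particular, if $\sigma$ is the set of common letters of $\phi$ and $\psi$, then $\phi\to\psi$ has an $n$-interpolant iff the list $\{\phi\},\{\neg\psi\}$ is not realizable.
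\end{corollary}
\begin{proof}
If the list is realizable, any $\sigma$-consequences $\theta_i$ of the $\phi_i$ are all true at $w_1$. If it is not, apply Lemma~\ref{lem.color} to the subformulas of the $\phi_i$ and take $\theta_i=\theta_{\{\phi_i\}}$. \qed
\end{proof}

So if $\phi\to\psi$ has any $n$-interpolant, then $\theta_{\{\phi\}}$ is one. This proves the first part of Theorem~\ref{thm.size}. For the second part we refine Example~\ref{ex.main}, so that an interpolant has to tell a graph consisting of loops from a complete loopless graph, on any non-empty subset of a doubly exponential set of vertices.

\begin{proof}[of Theorem~\ref{thm.size}, part 2]
Take $\lambda_n$, $\eta_n$ and their labels from Example~\ref{ex.main}, and take new letters $s_1,\dots,s_d,t_1,\dots,t_d$. Write $\boxdot\alpha$ for $\bigwedge_{j=1}^n\Box(\rho_j\wedge\alpha)$. In an $n$-model, $\boxdot\alpha$ implies that every point of every edge satisfies $\alpha$. With $i$ ranging over $1,\dots,d$, put
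\begin{align*}
\mathit{copy}&=\textstyle\bigwedge_i\big((t_i\to\boxdot t_i)\wedge(\neg t_i\to\boxdot\neg t_i)\big),\\
\mathit{eq}&=\textstyle\bigwedge_i(s_i\leftrightarrow t_i),\\
\mathit{same}&=\textstyle\bigwedge_i\Box\big((\rho_1\wedge t_i)\vee(\rho_2\wedge\neg t_i)\big)\wedge\bigwedge_i\Box\big((\rho_1\wedge\neg t_i)\vee(\rho_2\wedge t_i)\big),\\
\phi_d&=\textstyle\lambda_n\wedge\bigwedge_i(s_i\vee\neg s_i),\\
\psi_d&=\eta_n\wedge\mathit{same}\wedge\Box(\rho_1\wedge\mathit{copy}\wedge\Diamond\mathit{eq})\wedge\Box(\rho_2\wedge\mathit{copy}\wedge\neg\Diamond\mathit{eq}).
\end{align*}
The implication $\phi_d\to\neg\psi_d$ has length $O(d)$ and is provable in $\SK_{2n-2}$ by Example~\ref{ex.main}. The common letters form the set $\sigma=\{p,s_1,\dots,s_d\}$.

\smallskip\noindent\emph{An interpolant exists.}
For $y\in\{0,1\}^d$, let $s^y$ be the conjunction of literals saying that $s_1,\dots,s_d$ have the values $y$. For $X\subseteq\{0,1\}^d$, let
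\[
\tau_X=\bigwedge_{y\in X}\Diamond s^y\wedge\bigwedge_{y\notin X}\neg\Diamond s^y .
\]
Every point satisfies exactly one $\tau_X$. We claim that $\bigvee_X\Diamond(\neg p\vee\tau_X)$ is an $n$-interpolant. It follows from $\phi_d$, because in an $n$-model $\lambda_n$ provides an edge with at most one point satisfying $p$.

If $\psi_d$ holds at a point of an $n$-model, each of its edges has the form $\{v_1,\dots,v_n\}$ with $v_j\models p\wedge\rho_j$. By $\mathit{same}$, the letters $t_1,\dots,t_d$ have the same values $y$ at $v_1$ and $v_2$. By $\mathit{copy}$, the formula $\Diamond\mathit{eq}$ is equivalent to $\Diamond s^y$ at both points. So $\Diamond s^y$ is true at $v_1$ and false at $v_2$. Hence the edge does not witness $\Diamond(\neg p\vee\tau_X)$ for any $X$. This proves the claim.

\smallskip\noindent\emph{Two families of models.}
An \emph{$X$-point} is a point at which $p$ is the only true letter of $\sigma$ and whose edges are $e_y$ for $y\in X$, where $e_y$ consists of edgeless points satisfying $\neg p\wedge s^y$. For fixed $X$, all $X$-points are $\sigma$-bisimilar. An $X$-point may have any valuation outside $\sigma$. We can also make it satisfy $\mathit{copy}$: give each $e_y$ exactly $n$ points, labeled $\rho_1,\dots,\rho_n$, which inherit the values of the $t_i$.

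For a non-empty family $\mathcal X$ of subsets of $\{0,1\}^d$, we define two points of $n$-models at which all letters are false.
\begin{itemize}
\item The point $w_{\mathcal X}$ has an edge $\{u_X\}$ for each $X\in\mathcal X$, where $u_X$ is an $X$-point satisfying $\neg q$. It has one more edge $\{u,z_1,\dots,z_{n-1}\}$. Here $u$ satisfies $q$ and is an $X$-point for some $X\in\mathcal X$, and $z_i\models\neg p\wedge\kappa_i$.
\item The point $v_{\mathcal X}$ has an edge $\{v_1,\dots,v_n\}$ for every choice of $X,Y\in\mathcal X$ and $y\in X\setminus Y$. Here $v_1$ is an $X$-point and $v_2,\dots,v_n$ are $Y$-points. Each $v_j$ satisfies $\rho_j\wedge\mathit{copy}$ and gives $t_1,\dots,t_d$ the values $y$.
\end{itemize}
Then $w_{\mathcal X}\models\phi_d$ and $v_{\mathcal X}\models\psi_d$. The latter holds vacuously if $\mathcal X$ is a singleton. For a $\sigma$-formula $\alpha$, let $\|\alpha\|$ be the set of those $X$ for which $X$-points satisfy $\alpha$. Of two distinct sets, one has an element that the other lacks. Therefore
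\begin{align*}
w_{\mathcal X}\models\Diamond\alpha&\quad\text{iff}\quad\|\alpha\|\cap\mathcal X\text{ has at least one element,}\\
v_{\mathcal X}\models\Diamond\alpha&\quad\text{iff}\quad\|\alpha\|\cap\mathcal X\text{ has at least two elements.}
\end{align*}

\smallskip\noindent\emph{The lower bound.}
Let $\theta$ be a $\sigma$-formula with fewer than $2^{2^d}$ distinct subformulas. Reading $\Box\alpha$ as $\neg\Diamond\neg\alpha$, it is a Boolean combination of letters and of formulas $\Diamond\alpha_1,\dots,\Diamond\alpha_K$ with $K<2^{2^d}$. Start with the family $\mathcal X$ of all $2^{2^d}$ subsets of $\{0,1\}^d$. As long as some $\|\alpha_i\|\cap\mathcal X$ is a singleton, delete its element from $\mathcal X$. Each index $i$ causes at most one deletion, so the process stops with $\mathcal X\neq\emptyset$. Now $w_{\mathcal X}$ and $v_{\mathcal X}$ agree on every $\Diamond\alpha_i$, and hence on $\theta$. So $\theta$ is not an $n$-interpolant. \qed
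\end{proof}

\subsection{The Existence of Interpolants}

Allen \cite{Allen} proved that $n$-satisfiability is \PSP-complete for each fixed $n$. Despite Theorem~\ref{thm.size}, deciding whether an interpolant exists is no harder.

\begin{theorem}\label{thm.psp}
Fix $n\geq2$. It is \PSP-complete to decide whether an implication, written as a string, has an $n$-interpolant. The problem remains \PSP-hard for implications provable in $\SK_{2n-2}$.
\end{theorem}

Let $\Gamma_j=\Lambda_j\cup\Box A_j\cup\Diamond B_j$ be reduced sets, for $1\leq j\leq k$. Given $i\leq k$ and $\beta\in B_i$, a \emph{plan for $(i,\beta)$} consists of:
\begin{itemize}
\item numbers $1\leq s\leq r\leq n$ and a cover $S_1,\dots,S_r$ of $A_i$ by disjoint sets;
\item for every $j\leq k$, including $j=i$, a cover $T_{j,1},\dots,T_{j,n}$ of $A_j$ by disjoint sets and a surjection $g_j:\{1,\dots,n\}\to\{1,\dots,s\}$.
\end{itemize}
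For $1\leq l\leq r$, the \emph{$l$-th list} of the plan consists of $S_l\cup\{\beta\}$ and all $T_{j,h}$ with $g_j(h)=l$.

\begin{lemma}\label{lem.plan}
The list $\Gamma_1,\dots,\Gamma_k$ is realizable iff the following hold.
\begin{enumerate}
\item No $\Lambda_j$ has a clash, and $\bigcup_j\Lambda_j$ has no clash on a letter of $\sigma$.
\item Every pair $(i,\beta)$ with $\beta\in B_i$ has a plan all of whose lists are realizable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_1,\dots,w_k$ realize the list. Condition 1 is clear. Let $e=\{u_1,\dots,u_r\}$ witness $\Diamond\beta$ at $w_i$, and let $C\subseteq[e]$ be a minimal trace of $w_i$. Number the points so that $u_1,\dots,u_s$ represent the $s$ classes in $C$. By Lemma~\ref{lem.trace}, each $w_j$ has an edge with trace $C$. List it as $v_{j,1},\dots,v_{j,n}$, and let $g_j(h)$ be the $l\leq s$ for which $v_{j,h}$ is bisimilar to $u_l$. To obtain the covers, assign each formula of $A_i$ to one $u_l$ satisfying it, and each formula of $A_j$ to one $v_{j,h}$ satisfying it. The $l$-th list is then realized in the class of $u_l$.

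Conversely, by condition 1 we can take new points $w_j\models\Lambda_j$ that agree on $\sigma$. For each $(i,\beta)$, realize the lists of its plan by points $u_l\models S_l\cup\{\beta\}$ and $v_{j,h}\models T_{j,h}$. Give $w_i$ the edge $\{u_1,\dots,u_r\}$, and give every $w_j$ the edge $\{v_{j,1},\dots,v_{j,n}\}$. Then $w_j\models\Gamma_j$ for all $j$. For a given $(i,\beta)$, the edges of the second kind all have trace $[\{u_1,\dots,u_s\}]$, which is included in the trace of the edge of the first kind. So all $w_j$ have the same minimal traces. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm.psp}]
Let $N=|\phi|+|\psi|$. By Corollary~\ref{cor.crit}, it suffices to decide whether the list $\{\phi\},\{\neg\psi\}$ is realizable. By Lemma~\ref{lem.plan}, an alternating machine can do so by repeating the following round.
\begin{enumerate}
\item Guess a reduction of each set in the current list, and check condition 1. Reject if this cannot be done. Otherwise accept if all $B_j$ are empty.
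\item Choose $(i,\beta)$ universally and guess a plan for it.
\item Choose one list of the plan universally, discard its empty sets, and make it the current list.
\end{enumerate}
The maximal modal depth decreases in each round, so there are at most $N$ rounds. No single set ever has length greater than $N$. Since the covers are disjoint, the total length of all the $T_{j,h}$ is at most that of the current list. The next list has only one other member, $S_l\cup\{\beta\}$. So the total length grows by at most $N$ per round and stays $O(N^2)$. The machine therefore runs in polynomial time. Alternating polynomial time equals \PSP\ \cite{CKS}, which is closed under complement.

For hardness, let $\chi$ be a formula whose letters do not occur in $\lambda_n$ or $\eta_n$. Obtain $\lambda^\chi$ from $\lambda_n$ by replacing $\Diamond(\neg p\vee q)$ with $\Diamond((\neg p\wedge\chi)\vee(p\wedge q))$. Since $\lambda^\chi$ implies $\lambda_n$, we have $\SK_{2n-2}\vdash\lambda^\chi\to\neg\eta_n$. As $n\geq2$, an edge witnessing the new diamond must have a point satisfying $\neg p$, and hence $\chi$. So if $\chi$ is not $n$-satisfiable, then $\bot$ is an $n$-interpolant. If $\chi$ is $n$-satisfiable, replace each $z_i$ in Example~\ref{ex.main} by a point of an $n$-model satisfying $\neg p\wedge\kappa_i\wedge\chi$. Then $w\models\lambda^\chi$ and the minimal trace of $w$ is unchanged, so there is no $n$-interpolant. This reduces $n$-unsatisfiability to our problem. \qed
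\end{proof}

\section{Joint Consistency of Many Formulas}\label{sec.many}

We now turn to conflicts among more than two parties.

\begin{definition}[Separator]
Formulas $\phi_1,\dots,\phi_k$ \emph{overlap in $\sigma$} if every letter occurring in two of them belongs to $\sigma$. An \emph{$n$-separator over $\sigma$} for them is a list of $\sigma$-formulas $\theta_1,\dots,\theta_k$ such that $\SK_n\vdash\phi_i\to\theta_i$ for all $i$ and $\SK_n\vdash\neg(\theta_1\wedge\dots\wedge\theta_k)$.
\end{definition}

Gluing $k$ edges of size $n$ along one point suggests the threshold $k(n-1)+1$. The true threshold is bounded independently of $k$.

\begin{theorem}\label{thm.many}
Let $n,m\geq1$, $k\geq2$ and $h=\min(k-1,\lfloor n/2\rfloor)$. The following are equivalent.
\begin{enumerate}
\item Whenever $\phi_1,\dots,\phi_k$ overlap in a set $\sigma$ and $\SK_m\vdash\neg(\phi_1\wedge\dots\wedge\phi_k)$, they have an $n$-separator over $\sigma$.
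\item $m\geq n+h(n-h)$.
\end{enumerate}
\end{theorem}

Sufficiency is proved with a bisimulation product, a familiar tool for amalgamation in normal and monotonic modal logics \cite{Marx,Hansen}. What has to be added is a bound on the size of its edges.

\begin{proof}
Assume 2, and suppose that $\phi_1,\dots,\phi_k$ overlap in $\sigma$ and have no $n$-separator. By Corollary~\ref{cor.crit}, some $n$-model $(W,E,V)$ has pairwise $\sigma$-bisimilar points $w_i\models\phi_i$. We construct an $m$-model of the conjunction.

Its points are the tuples $x\in W^k$ whose coordinates are pairwise $\sigma$-bisimilar. A letter of $\phi_i$ is true at $x$ iff it is true at $x_i$. This is unambiguous because the formulas overlap in $\sigma$. Other letters are false. The edges of $x$ are the sets $G$ of at most $m$ such tuples for which, for every $j$, the projection $G_j$ to coordinate $j$ includes an edge of $x_j$.

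We claim that for all $x$, $i$ and $e\in E(x_i)$, some edge $G$ of $x$ has $G_i=e$. Together with the definition of edges, this says that $x\mapsto x_i$ is a bisimulation for the letters of $\phi_i$. It follows that $(w_1,\dots,w_k)$ satisfies every $\phi_i$, as required.

To prove the claim, choose a minimal trace $C\subseteq[e]$ of $x_i$, and let $s=|C|$. Put $e_i=e$. For $j\neq i$, choose $e_j\in E(x_j)$ with trace $C$, by Lemma~\ref{lem.trace}. For each class $c\in[e]$, put $m_c=\max_j|e_j\cap c|$. Choose $m_c$ tuples in $c^k$ whose $j$-th coordinates form exactly the set $e_j\cap c$ whenever that set is non-empty. The remaining coordinates are arbitrary points of $c$. Let $G$ be the set of all chosen tuples. Then $G_i=e$, and $G_j\supseteq e_j$ for every $j$.

It remains to count. For $j\neq i$ and $c\in C$, put $\varepsilon_{j,c}=|e_j\cap c|-1\geq0$. Then $\sum_{c\in C}\varepsilon_{j,c}\leq n-s$ for each $j\neq i$. For $c\in C$ we have $m_c\leq|e\cap c|+\max_{j\neq i}\varepsilon_{j,c}$, and for the other classes in $[e]$ we have $m_c=|e\cap c|$. Hence
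\[
|G|\leq n+\sum_{c\in C}\max_{j\neq i}\varepsilon_{j,c}.
\]
The last sum is at most $s(n-s)$, since each term is at most $n-s$. It is also at most $(k-1)(n-s)$, as we see by replacing each maximum with a sum. With $h'=\min(s,k-1)$ we obtain
\[
|G|\leq n+h'(n-s)\leq n+h'(n-h')\leq n+h(n-h)\leq m .
\]
The third inequality holds because $h$ maximizes $z(n-z)$ over the integers $z\leq k-1$. This proves the claim.

Conversely, suppose that $1\leq m<n+h(n-h)$. Then $n\geq2$ and $h\geq1$. Take a finite set $\sigma$ and distinct conjunctions of literals $\pi_0,\dots,\pi_h$, each of which decides every letter of $\sigma$. Take a fresh letter $q$ and separate families of labels $\kappa_i,\rho^1_i,\dots,\rho^h_i$. Put
\begin{align*}
\phi_j&=\bigwedge_{i=1}^{n-h+1}\Box(\pi_j\wedge\rho^j_i)\qquad(1\leq j\leq h),\\
\phi_{h+1}&=\Diamond(\pi_0\vee q)\wedge\bigwedge_{i=1}^{n-h}\Box\big((\neg\pi_0\wedge\neg q)\vee(\pi_0\wedge\kappa_i)\big),
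\end{align*}
and let any remaining $\phi_j$ be $\top$. These formulas overlap in $\sigma$. If all of them hold at a point, an edge witnessing the diamond has at least $n-h$ points satisfying $\pi_0$. It also has at least $n-h+1$ points satisfying $\pi_j$ for each $j=1,\dots,h$. So its size is at least $(n-h)+h(n-h+1)=n+h(n-h)>m$. Thus $\SK_m$ refutes the conjunction.

We now satisfy the formulas separately in $n$-models. All letters are false at the roots, and only the roots have edges. For $j\leq h$, the root for $\phi_j$ has one edge. It consists of $n-h+1$ points satisfying $\pi_j$, one for each label $\rho^j_i$, and one point satisfying $\pi_l$ for each $l\in\{1,\dots,h\}\setminus\{j\}$. The root for $\phi_{h+1}$ has the two edges
\[
\{u'_1,\dots,u'_h\}\quad\text{and}\quad\{u_1,\dots,u_h,z_1,\dots,z_{n-h}\},
\]
where $u'_l\models\pi_l\wedge\neg q$, $u_l\models\pi_l\wedge q$ and $z_i\models\pi_0\wedge\kappa_i$. Every root has $[\{u_1,\dots,u_h\}]$ as its only minimal trace. So the roots are pairwise $\sigma$-bisimilar, and there is no $n$-separator. \qed
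\end{proof}

For $k=2$ the threshold is $2n-1$, in agreement with Theorem~\ref{thm.main}. For $n=6$, for instance, it is $11$ for two formulas, $14$ for three, and $15$ for four or more. Since it stabilizes, we obtain a form of Robinson's joint consistency theorem for arbitrarily many theories. Consequence and consistency are meant in the usual local sense, through finite conjunctions of premises.

\begin{corollary}
Let $n\geq1$, and let $(\Gamma_i)_{i\in I}$ be a family of sets of formulas such that every letter occurring in two of them is in $\sigma$. Suppose that the $\sigma$-formulas that follow in $\SK_n$ from at least one $\Gamma_i$ form a $\SK_n$-consistent set. Then $\bigcup_i\Gamma_i$ is $\SK_m$-consistent for $m=n+\lfloor n^2/4\rfloor$. No smaller $m\geq1$ works for all such families.
\end{corollary}
\begin{proof}
An inconsistency involves finite conjunctions $\phi_1,\dots,\phi_k$ drawn from finitely many distinct members of the family. We may assume $k\geq2$ by adding $\top$. Since $h(n-h)\leq\lfloor n^2/4\rfloor$, Theorem~\ref{thm.many} gives an $n$-separator, contrary to the hypothesis. For optimality when $n\geq2$, use the counterexample above with $h=\lfloor n/2\rfloor$. \qed
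\end{proof}

\section{Conclusion}\label{sec.con}

We have measured the failure of interpolation in weakly aggregative modal logic. Interpolants in $\SK_n$ are guaranteed for the implications of $\SK_m$ exactly when $m\geq2n-1$. For $n\geq2$, one step below this threshold they may be missing or doubly exponential. For any number of formulas overlapping in one vocabulary, $m=n+\lfloor n^2/4\rfloor$ suffices. We close with two directions for further work.

First, some quantitative questions remain. The proof of Corollary~\ref{cor.unif} gives no elementary bound on the length of uniform interpolants. Also, the proof of Theorem~\ref{thm.psp} counts occurrences of subformulas, so it does not cover inputs in which repeated subformulas are shared.

Second, the same question can be put to any additional axiom $\mathtt X$, such as $\mathtt T$ or $\mathtt 4$: what is the least $m$, if there is one, for which every implication of $\SK_m\oplus\mathtt X$ has an interpolant in $\SK_n\oplus\mathtt X$? The answer would grade the extensions that lack Craig Interpolation by how far they are from having it.

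\end{document}
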